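# Degrees of Freedom Govern the Bit Complexity of Nonconvex Nonsmooth Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed algorithms for nonconvex nonsmooth distributed optimization keep an $O(1/\epsilon^2)$ iteration complexity, but their worst-case guarantees do not reduce the total communication. We show that the possibility of a reduction is decided by the degrees of freedom $\mathrm{df}$ of the convex regularizer, that is, the largest divergence of its proximal map. In dimension $n$ and at high accuracy, $O(\sqrt{n\cdot\mathrm{df}})$ bits per iteration suffice for every regularizer. If polylogarithmically many coordinates are unpenalized, every randomized protocol needs $\tilde\Omega(\mathrm{df})$ bits per iteration, even with unlimited local computation. Neither bound can be improved polynomially, and the lower one is the exact rate for polyhedral regularizers. For $\ell_1$ and group sparsity we determine the total number of bits up to constant factors. Finally, the saving can disappear when the regularizer is known to only one node.

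## 1 Introduction

We study how many bits a fixed connected network of $N\ge2$ nodes must exchange to solve

$$\min_{x\in\mathbb R^n}F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

Only node $i$ knows the $L$-smooth, possibly nonconvex function $f_i$. The convex function $h$ encodes a constraint or a prior such as sparsity. Let $\Delta$ bound the initial gap and put $T=L\Delta/\epsilon^2$. The proximal gradient method finds an $\epsilon$-stationary point in $O(T)$ iterations, each of which sends $n$-dimensional vectors.

Chen et al. (2021) asked whether (1) can be solved with low communication overhead. Their primal-dual method tolerates a compressor of quality $\delta$ and needs $O(T/\delta^2)$ iterations. For top-$k$ compression we have $\delta\asymp k/n$, so this guarantee amounts to $O(n^2T/k)$ transmitted numbers. That is no better than sending full vectors. Two questions therefore remain. For which regularizers can any protocol use far fewer than $nT$ bits? What is the optimal cost for the sparsity penalties that motivate (1)?

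We answer both questions in terms of the *degrees of freedom* of $h$. With $P=\mathrm{prox}_{h/L}$, define

$$\mathrm{df}_G(h)=\operatorname{ess\,sup}\{\operatorname{div}P(z):\ L\|z-P(z)\|<G\}\in[0,n], \tag{2}$$

with value $0$ if the set is empty. The parameter $G$ is the scale of the local gradients. For $h=\lambda\|\cdot\|_1$, this quantity is about $\min\{n,G^2/\lambda^2\}$.

Under the conditions of Theorem 1, the best achievable fraction of $nT$ lies between $\mathrm{df}/n$, up to a logarithm of that ratio, and $\sqrt{\mathrm{df}/n}$. In this sense, compression saves an unbounded factor exactly when $\mathrm{df}=o(n)$. For $\ell_1$ regularization the optimal cost is $\Theta(\min\{n,G^2/\lambda^2\}\,T)$ bits, unless $n$ is exponentially large in $G/\epsilon$.

## 2 Related Work

Compressed methods for nonconvex composite problems include those of Chen et al. (2021), Fatkhullin et al. (2021) and Yan et al. (2023). Their guarantees do not exploit the geometry of $h$. For convex sparse problems, Grishchenko et al. (2021) save communication by identifying the support, and Shashank et al. (2026) by sketching.

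The $\Omega(T)$ lower bounds count oracle calls (Carmon et al., 2020) or rounds of first-order methods (Sun & Hong, 2019). The oracle bound was recently shown to hold in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). The lower bounds for compressed nonconvex optimization of Huang et al. (2022) and Tyurin (2026) restrict the algorithm and the compressor. Unrestricted bit bounds have been studied mainly for convex problems (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021; Ghadiri et al., 2024). Table 1 compares the results.

| Work | Regularizer | Upper bound | Lower bound for all protocols |
|---|---|---|---|
| Chen et al. (2021), top-$k$ | convex | $n^2T/k$ reals | – |
| Fatkhullin et al. (2021), top-$k$ | convex | $nT$ reals (uplink) | – |
| Theorem 1(a,b) | convex | $\sqrt{n\,\mathrm{df}}\;T$ bits | $\mathrm{df}\,T/\log(en/\mathrm{df})$ |
| Theorem 1(c) | polyhedral | $\mathrm{df}\,T$ bits | $\mathrm{df}\,T$ |
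| Theorem 2 | $\ell_1$, group norm | formula (4) | formula (4) |

Table 1: Total communication, with constants omitted. Theorem 1 is shown for small $\epsilon$.

Our proofs borrow several ideas. Divergence as a measure of degrees of freedom comes from statistics (Stein, 1981; Zou et al., 2007). Local tests against a convex safe zone come from geometric monitoring (Sharfman et al., 2007), and our compressor rests on a theorem of Talagrand (1987). The lower bound uses the self-reducible gadget and the symmetry argument of Göös & Pitassi (2018). Letting one party's objective enforce a value that the other party reads follows Babichenko et al. (2019). Our hard function combines gates in the style of Carmon et al. (2020) with recursive checkpoints in the style of Bennett (1989).

## 3 Algorithm

Put $\Gamma=G/\epsilon$. By rescaling $x$ and $F$, we may give $L$ and $\epsilon$ any values without changing $T$, $\Gamma$, the degrees of freedom or the bit cost. In this section $L=\epsilon=1$. Broadcasts run along a spanning tree. Throughout the paper, $c$ and $C$ denote positive constants that depend at most on $N$.

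Define

$$\psi(z)=\max_x\{\langle z,x\rangle-\tfrac12\|x\|^2-h(x)\},\qquad D(z,\hat z)=\psi(z)-\psi(\hat z)-\langle P(\hat z),z-\hat z\rangle .$$

Then $\psi$ is convex and $\nabla\psi=P$. All nodes store estimates $\hat g_i$ of the local gradients. At iterate $x^t$, write $e_i=\nabla f_i(x^t)-\hat g_i$ and $\hat z=x^t-\frac1N\sum_i\hat g_i$. Let

$$k_+=\max\{1,\mathrm{df}_{7G}(h)\},\qquad \rho=\min\{\Gamma,\sqrt{n/k_+}\}.$$

The *safe zone* is the convex set

$$S(\hat z)=\{e:\ \|e\|\le\rho,\ D(\hat z-e,\hat z)\le1/128\}.$$

**Algorithm 1** (arbitrary regularizer)

1. Set $\hat g_i=\nabla f_i(x^0)$. For $t=0,1,\dots$, perform steps 2–3.
2. While some $e_i\notin S(\hat z)$, one such node $i$ broadcasts the index $j$ given by Lemma 3. All nodes add $\delta_j$ to $\hat g_i$ and recompute $\hat z$.
3. Set $x^{t+1}=P(\hat z)$. If $\|x^{t+1}-x^t\|\le1/2$, return $x^t$.

A simpler method is optimal for the group norm

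$$h(x)=\lambda\sum_{j=1}^p\|x_{[j]}\|,\qquad x_{[j]}\in\mathbb R^b,\quad n=pb,\quad\lambda\ge0. \tag{3}$$

The case $b=1$ is the $\ell_1$ norm. Put $s=\min\{p,\lceil G^2/\lambda^2\rceil\}$, with $s=p$ if $\lambda=0$. Let $\bar s=64Ns$ and $\sigma=1/(16\sqrt{\bar sb})$.

**Algorithm 2** (sparsity regularizer)

1. Set $I_i=\emptyset$. For $t=0,1,\dots$, perform steps 2–4.
2. Node $i$ inserts $j$ into $I_i$ if $\|\nabla_{[j]}f_i(x^t)\|>\lambda/4$, and deletes it if this norm is at most $\lambda/8$. It broadcasts the changes. Put $I=\bigcup_iI_i$. If $s=p$, skip this step and put $I=[p]$.
3. Node $i$ rounds $\nabla f_i(x^t)$ coordinatewise to $\sigma\mathbb Z$ on the groups in $I$, and sets the other groups to zero. On $I$ it broadcasts the change from its previous rounded vector (initially zero) in signed unary code.
4. Let $\hat g$ be the average of the rounded vectors, and set $x^{t+1}=P(x^t-\hat g)$. If $\|x^{t+1}-x^t\|\le1/2$, return $x^t$.

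### 3.1 Intuition and error bounds

A compression error matters only through its effect on the proximal step. The first lemma says how large that effect may be.

**Lemma 1** (Step error). *Let $z=x-\nabla f(x)$, $x^+=P(\hat z)$ and $d=\|x^+-x\|$. Suppose $D(z,\hat z)\le1/128$. If $d\le1/2$, then $\|x-P(z)\|\le1$. If $d>1/2$, then $F(x^+)\le F(x)-d^2/4$.*

When the divergence of $P$ is small, most directions are harmless, so the safe zone is large. We write $\|\cdot\|_S$ for the gauge of $S$.

**Lemma 2** (Size of the safe zone). *If $\operatorname{div}P\le k_+$ almost everywhere in the ball of radius $\rho$ about $\hat z$, then a standard Gaussian vector $g$ satisfies $\mathbb E\|g\|_{S(\hat z)}\le65\sqrt n/\rho$.*

An error that escapes a large convex set can be reduced by a short message. This extends top-$k$ compression, which corresponds to a cube.

**Lemma 3** (Compression error). *Under the hypothesis of Lemma 2, there are vectors $\delta_1,\delta_2,\dots$, depending only on $S(\hat z)$, such that every $e\notin S(\hat z)$ has an index $j$ with*

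$$\|e-\delta_j\|^2\le\|e\|^2-c\,\frac{\rho^2}{n}\log(j+1).$$

Each transmitted bit is thus paid for by a fixed decrease of $\|e_i\|^2$. All proofs are in the supplementary material.

## 4 Theoretical Analysis

### 4.1 Stationary solutions and their cost

**Definition 1.** *A point $x$ is $\epsilon$-stationary if $L\|x-P(x-\nabla f(x)/L)\|\le\epsilon$.*

This condition is implied by $\operatorname{dist}(0,\partial F(x))\le\epsilon$. Up to a constant factor, it is also implied at the first node by the KKT criterion of Chen et al. (2021). Our lower bounds therefore cover both notions.

**Definition 2.** *$B(h)$ is the least worst-case total number of bits of a protocol in which node 1 outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1. $B^\circ(h)\le B(h)$ is the same quantity when the initial gradients $\nabla f_i(x^0)$ are given to all nodes for free.*

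Protocols may use public randomness, any number of rounds, and unlimited computation on the whole local function. As usual, silence carries no information.

### 4.2 Assumptions

**Assumption 1.** *The function $h$ is proper, closed and convex. It is public, as are $x^0\in\operatorname{dom}h$ and the parameters, which satisfy $\epsilon\le\sqrt{L\Delta}\le G$. Moreover:*

1. *each $\nabla f_i$ is $L$-Lipschitz;*
2. *$F(x^0)-\inf F\le\Delta$;*
3. *$\|\nabla f_i(x)\|\le G$ whenever $F(x)\le F(x^0)$.*

For nonnegative $f_i$ and $h$, items 2 and 3 hold automatically with $\Delta=F(x^0)$ and $G=\sqrt{2NL\Delta}$.

### 4.3 The main results

**Theorem 1** (Every regularizer). *Let $k_-=\mathrm{df}_{G/2}(h)$ and $k_+=\max\{1,\mathrm{df}_{7G}(h)\}$. There is $\epsilon_0>0$, depending on $h,L,G,N$ but not on $\Delta$, for which the following hold.*

*(a) For every $\epsilon$, Algorithm 1 stops after $O(T)$ iterations, and*

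$$B^\circ(h)\le C\Big(\sqrt{nk_+}+\frac{n\epsilon}{G}\Big)T.$$

*(b) Suppose $\epsilon\le\epsilon_0$, $k_->0$, $T\ge Cn$, and $h$ is independent of at least $C\log^2T$ coordinates. Then*

$$B^\circ(h)\ge c\,\frac{k_-}{\log(en/k_-)}\,T.$$

*(c) If $h$ is polyhedral and $\epsilon\le\epsilon_0$, then $B^\circ(h)\le Ck_+T$. Under the hypotheses of (b), also $B^\circ(h)\ge ck_-T$.*

**Corollary 1.** *Under the hypotheses of (b), if $\epsilon\le G/\sqrt n$, then*

$$c\,\frac{k_-/n}{\log(en/k_-)}\ \le\ \frac{B^\circ(h)}{nT}\ \le\ C\sqrt{k_+/n}.$$

**Remark 1.** Hypotheses of the kind made in (b) are needed. For $h=L\|x\|^2$ we have $\mathrm{df}=n/3$, yet the proximal gradient map is a contraction. For the indicator of a ball of radius $\epsilon/(2L)$ we have $\mathrm{df}=n$, yet $x^0$ is already stationary.

For sparsity penalties we need neither unpenalized coordinates nor $\epsilon_0$, and the first exchange is counted.

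**Theorem 2** (Sparsity). *Let $h$ be given by (3). Suppose $G\le L\Delta/\epsilon$, $T\ge C$ and $s\ge C\log^2(nT)$. Then both $B(h)$ and $B^\circ(h)$ are*

$$\Theta\Big(sb\,\frac{L\Delta}{\epsilon^2}+s\log\frac{ep}{s}\cdot\frac{L\Delta}{G\epsilon}\Big). \tag{4}$$

*Algorithm 2 attains this bound deterministically in $O(T)$ rounds.*

**Remark 2.** If $\log(ep/s)\le bG/\epsilon$, the cost is $\Theta(sbT)$, without even a logarithmic factor of the dimension. For $\lambda=0$ it is $\Theta(nT)$.

**Theorem 3** (Sharpness, and the price of a private regularizer). *Suppose $T\ge Cn$ and $n\ge C\log^2T$. Let $\mathcal H$ be the class of regularizers with $\mathrm{df}_\infty(h)\le C\log^2T$.*

*(a) Some $h\in\mathcal H$, depending on the parameters, has $B^\circ(h)\ge c\sqrt n\,T$.*

*(b) If $h\in\mathcal H$ is a private input of node 1, then $\Omega(nT)$ bits are necessary.*

**Remark 3.** By part (a), the term $\sqrt{nk_+}$ in Theorem 1(a) cannot be replaced by $n^{\alpha}\mathrm{poly}(k_+)$ for any $\alpha<1/2$. Part (b) concerns the convention of Chen et al. (2021), who place the regularizer at the first node. If the other nodes do not know it, few degrees of freedom guarantee no saving.

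## 5 Conclusion

The degrees of freedom of the regularizer decide whether compression reduces the worst-case communication needed for (1). They give the exact rate for polyhedral and sparsity penalties, and a range with optimal exponents in general. We have not optimized the dependence on the network. Algorithm 1 uses many short messages, and we do not know how to compute its dictionary efficiently.

# Supplementary Material

## A Upper Bounds

Here $L=\epsilon=1$, so $\Delta=T$ and $G=\Gamma\ge\sqrt T\ge1$. Write $d_t=\|x^{t+1}-x^t\|$.

### A.1 Proofs of the error bounds

**Proof of Lemma 1.** Let

$$Q(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2+h(y).$$

Then $F\le Q$, $Q(x)=F(x)$, and $Q$ is 1-strongly convex with minimizer $\bar x=P(z)$. Up to a constant, $-Q$ is the function maximized in the definition of $\psi(z)$. Hence $Q(x^+)-Q(\bar x)=D(z,\hat z)$, which gives

$$\|x^+-\bar x\|\le\tfrac18,\qquad F(x^+)\le F(x)-\tfrac12\|x-\bar x\|^2+\tfrac1{128}.$$

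If $d\le1/2$, then $\|x-\bar x\|\le5/8$. If $d>1/2$, use $\|x-\bar x\|\ge3d/4$ and $1/128\le d^2/32$. ∎

**Proof of Lemma 2.** Let $\xi$ be uniform on the unit sphere. For $r\le\rho$, the divergence theorem for the Lipschitz field $P$ gives

$$\frac{d}{dr}\mathbb E\,\psi(\hat z+r\xi)=\frac rn\cdot\big(\text{average of }\operatorname{div}P\text{ on the ball of radius }r\big)\le\frac{rk_+}{n}.$$

Thus $\mathbb E\,D(\hat z-\rho\xi,\hat z)\le k_+\rho^2/(2n)\le1/2$. Convexity of $D(\cdot,\hat z)$ gives $\|\rho\xi\|_S\le1+128D(\hat z-\rho\xi,\hat z)$. Take expectations, write $g=\|g\|\xi$ with independent factors, and use $\mathbb E\|g\|\le\sqrt n$. ∎

**Proof of Lemma 3.** We use the following theorem of Talagrand (1987). Every bounded set $\mathcal U\subset\mathbb R^n$ containing $0$ lies in the closed convex hull of $0$ and a sequence $(u_j)$ satisfying

$$\|u_j\|\le\frac{C\,\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle}{\sqrt{\log(j+1)}}.$$

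The set $S$ contains the ball of radius $1/8$, so its polar $\mathcal U$ is bounded. By Lemma 2, $\|u_j\|^{-2}\ge c\rho^2\log(j+1)/n$ for each nonzero $u_j$. If $e\notin S$, then $\sup_{u\in\mathcal U}\langle e,u\rangle>1$, so $\langle e,u_j\rangle>1$ for some $j$. With $\delta_j=u_j/\|u_j\|^2$ we get $\|e-\delta_j\|^2\le\|e\|^2-\|u_j\|^{-2}$. ∎

### A.2 Proof of Theorem 1(a)

We first show by induction that Lemmas 1 and 3 apply at every iteration. Assume this before iteration $t$. Then $F(x^t)\le F(x^0)$ and $d_{t-1}\le2\sqrt T$, where $d_{-1}=0$.

Let $z=x^t-\nabla f(x^t)$. An exact step decreases $F$ by at least $\frac12\|x^t-P(z)\|^2$, so

$$\|z-P(z)\|\le\Gamma+\sqrt{2T}\le2.5\Gamma. \tag{5}$$

At the start of step 2 we have $\|e_i\|\le\rho+d_{t-1}\le3\Gamma$, and corrections only reduce these norms. The map $z\mapsto z-P(z)$ is nonexpansive. Hence every $z'$ within $\rho$ of $\hat z$ satisfies $\|z'-P(z')\|\le6.5\Gamma$, and Lemma 3 applies.

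Each correction reduces some $\|e_i\|^2$ by at least a fixed amount, so step 2 ends. At that point $\frac1N\sum_ie_i\in S(\hat z)$ by convexity, and Lemma 1 applies. This completes the induction.

By Lemma 1 the output is stationary. There are at most $16T$ nonterminal steps, and over these steps

$$\sum_td_t^2\le4T,\qquad\sum_td_t\le8T. \tag{6}$$

Initially $e_i=0$, and step $t$ increases $\|e_i\|^2$ by at most $2\rho d_t+d_t^2$. Since $\rho\ge1$, the total increase is at most $20\rho T$. The indices sent by node $i$ therefore satisfy $\sum\log(j+1)\le CnT/\rho$.

An index has a prefix code of length $O(\log(j+1))$. Polling the nodes costs $O(1)$ bits per correction and per iteration. The total is $O(nT/\rho)$, and $n/\rho=\max\{\sqrt{nk_+},\,n/\Gamma\}$. ∎

### A.3 Proof of the upper bound in Theorem 1(c)

Fix $z^*$ and put $x^*=P(z^*)$. Near $y=0$, the function

$$y\mapsto h(x^*+y)-h(x^*)-\langle z^*-x^*,y\rangle$$

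is nonnegative, positively homogeneous and polyhedral. It therefore dominates a positive multiple of the distance to its zero cone $\mathcal K$. For small $v$ this gives

$$P(z^*+v)=x^*+\Pi_{\mathcal K}v, \tag{7}$$

where $\Pi$ denotes projection. Let $E=\operatorname{span}\mathcal K$. On an open set of arbitrarily small $v$, the divergence of this map equals $\dim E$.

The map $P$ is affine on each of finitely many closed polyhedra that cover $\mathbb R^n$. By homogeneity, (7) holds on every piece containing $z^*$. Polyhedra with empty intersection cannot all be arbitrarily close to one point. Together with Hoffman's bound, this yields a radius $\rho'$ with the following property: the pieces meeting any ball of radius $\rho'$ share a point $z^*$ within $\Gamma$ of its center. This radius is fixed in the original units, so in the present units $\rho'\to\infty$ as $\epsilon\to0$. On such a ball,

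$$D(z,\hat z)\le\tfrac12\|\Pi_E(z-\hat z)\|^2.$$

Now replace step 2 of Algorithm 1 by a scheme with epochs. An epoch starts with $\|e_i\|\le1/8$ for all $i$ and uses the ball centered at the current $\hat z$. By (5), $\dim E\le k_+$.

While the iterate stays within $\rho'/4$ of the epoch's starting point, node $i$ updates $\hat g_i$ only along $E$ and maintains $\|\Pi_Ee_i\|\le1/8$. Using a $1/8$-net, this costs $O(k_+\log(2+d_t))$ bits per step. Both $z$ and $\hat z$ remain in the ball, so Lemma 1 and (6) hold.

When the displacement reaches some $\delta\ge\rho'/4$, refresh all coordinates and start a new epoch. This costs $O(n\log\delta)$ bits, which is $O(\delta)$ for small $\epsilon$. By (6), the total cost is $O(k_+T)$. ∎

### A.4 Proof of the upper bound in Theorem 2

**Descent.** Assume inductively that $F(x^t)\le F(x^0)$. Then $|I|\le\bar s$, so $g=\nabla f(x^t)$ satisfies $\|(g-\hat g)_I\|\le1/32$. Let $d_{[j]}$ be the step length in group $j$, and let $d_I$ be the step length on $I$.

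By strong convexity, the groups in $I$ contribute at most $-d_I^2/2+d_I/32$ to $Q(x^{t+1})-F(x^t)$. For $j\notin I$ we have $\|g_{[j]}\|\le\lambda/4$ and $d_{[j]}=\min\{\|x^t_{[j]}\|,\lambda\}$. Such a group contributes at most

$$\tfrac14\lambda d_{[j]}+\tfrac12d_{[j]}^2-\lambda d_{[j]}\le-\tfrac14d_{[j]}^2.$$

Thus $d_t>1/2$ implies a decrease of at least $d_t^2/6$. There are at most $24T$ such steps, and their lengths sum to at most $12T$.

**Stopping.** Let $j\notin I$. If $\|x^t_{[j]}\|\le3\lambda/4$, the exact proximal step in group $j$ has length $d_{[j]}$. Otherwise its length is at most $d_{[j]}+\lambda/4\le\frac43d_{[j]}$. At termination the exact residual is therefore at most $\frac43\cdot\frac12+\frac1{32}<1$.

**Indices.** Suppose $s<p$, so that $\Gamma^2/\lambda^2\le s$. Put $a_j^t=\|\nabla_{[j]}f_i(x^t)\|$ and $a_j^{-1}=0$. For $t\ge0$, Cauchy–Schwarz gives

$$\sum_j|(a_j^{t+1})^2-(a_j^t)^2|\le2\Gamma d_t.$$

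Each insertion or deletion of $j$ consumes at least $3\lambda^2/64$ of the variation of $(a_j^t)^2$. Since $\Gamma\le T$, the total number of changes satisfies

$$H\le C\Gamma T/\lambda^2\le CsT/\Gamma.$$

A batch of $H'$ changes costs $O(1+H'\log(ep/H'))=O(s+H'\log(ep/s))$ bits. Summing over all batches gives at most (4).

**Values.** Each coordinate in $I$ costs $O(1)$ bits plus its change divided by $\sigma$. The first iteration therefore costs $O(sb\Gamma)$ bits.

A group that has just entered $I$ had gradient norm at most $\lambda/4$ at the preceding iterate. So iteration $t\ge1$ costs $O(sb(1+d_{t-1}))$ bits, plus $O(b\lambda\sqrt s)$ bits per new group. Since $H\lambda\sqrt s\le CsT$, the total is $O(sbT)$. ∎

## B Lower Bounds

We first prove that finding the end of a hidden path is expensive. We then build a smooth function whose stationary points all reveal that endpoint. Each step along the path is read through the regularizer.

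### B.1 A hidden path

Fix $K\ge2$ and $J\ge1$. Let $r_0$ be the least integer with $K^{r_0}\ge100K^2J^3$. For $0\le t\le J$, layer $t$ of a graph consists of the words of length $\min\{t,r_0\}$ over $[K]$. Edge $i$ out of a nonfinal vertex appends the symbol $i$, keeps at most the last $r_0$ symbols, and leads to the next layer. The graph has $(KJ)^{O(1)}$ vertices.

Every vertex and every edge carries shares $X,Y\in\mathbb Z_4$, held by Alice and Bob respectively. It is *marked* if $X+Y\in\{2,3\}$. We promise that the marked objects are exactly the vertices and edges of one path $a_0,\dots,a_J$.

**Lemma 4.** *A public-coin protocol in which one party outputs $a_J$ with probability at least $2/3$ uses $\Omega(KJ)$ bits.*

**Proof.** Distinguishing disjoint subsets of a universe from subsets with exactly one common element requires a number of bits linear in the size of the universe (Razborov, 1992). We reduce from this problem on $[J]\times[K-1]$.

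Publicly draw $\pi\in[K]^J$ uniformly. For each $t$, draw a uniform bijection from $[K-1]$ to $[K]\setminus\{\pi_t\}$. Let the word $\pi^{t,i}$ agree with $\pi$ before position $t$, carry the image of $i$ at position $t$, and have fresh uniform symbols afterwards. Its *branch* consists of its vertices in layers $t,\dots,J$ and its edges entering them.

Consider two of these at most $KJ$ words. In a layer at or after their first difference, they meet with probability at most $K^{-r_0}$. So with probability at least $0.99$, the path of $\pi$ and all the branches are pairwise disjoint. Call this event $\mathcal E$.

On $\mathcal E$, assign the shares $(1,1)$ on the path of $\pi$. On branch $(t,i)$, use the two parties' membership bits for $(t,i)$. Use $(0,0)$ elsewhere. Randomize each pair independently: replace $(X,Y)$ by $(1-X,-Y)$ with probability $1/2$, then add $(u,-u)$ for uniform $u\in\mathbb Z_4$. The pair becomes uniform among pairs with the same mark.

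Run the protocol, cutting it off at its worst-case cost. Accept if $\mathcal E$ holds and the output is the endpoint of $\pi$.

Disjoint sets are accepted with probability at least $0.66$. If the sets meet at $(t,i)$, then on $\mathcal E$ the marked set is the union of the paths of $\pi$ and $\pi^{t,i}$. These two words are exchangeable. Given uniform shares for their union, the probability that their endpoints differ and the output is that of $\pi$ is at most $1/2$. This bounds the acceptance probability. A constant number of repetitions separates the two cases. ∎

### B.2 Channels

Let $h_2$ be closed and convex with $h_2(0)=0=\min h_2$. For an absolute constant $\Lambda$ fixed below, put

$$w^*(z)=\arg\min_w\{h_2(w)+\tfrac\Lambda2\|w\|^2-\langle z,w\rangle\}.$$

A *$(K,m)$-channel* has a public finite set $\mathcal C$ with pairwise distances at least $10$. For every nonfinal vertex $a$, Alice's shares determine a vector $z_a^A$ and a map $\mathrm{next}(a,\cdot)$ from $\mathcal C$ to the successors of $a$. Bob's shares determine a vector $z_a^B$. With $z_a=z_a^A+z_a^B$, we require:

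- **(C1)** The quantities $\|z_a^A\|$, $\|z_a^B\|$ and $\langle w^*(z_a),z_a\rangle$ are at most $m$.
- **(C2)** If exactly one edge out of $a$ is marked, then $w^*(z_a)$ is within $1/2$ of some $x\in\mathcal C$ for which $\mathrm{next}(a,x)$ is the head of that edge.

For final vertices, set both vectors to zero. Since $w^*$ is monotone and $w^*(0)=0$,

$$0\le\langle w^*(\vartheta z_a),z_a\rangle\le m\qquad(0\le\vartheta\le1). \tag{8}$$

In a *one-way* channel, $z_a^A=0$ and $\mathcal C$ is indexed by $\mathbb Z_4^K$. Bob steers $w^*$ to within $1/2$ of the point naming his $K$ edge shares. From that point and her own shares, Alice determines the marked edge. Her map is arbitrary when that edge does not exist or is not unique.

### B.3 The hard functions

Fix a $(K,m)$-channel. Let $M=2^{\ell_0}\ge\max\{m,2\}$, and let $J$ be a power of two. All constants in this subsection are absolute.

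**Tree and registers.** Take a complete binary tree with $2MJ$ leaves at level $0$. Divide the leaves into $J$ consecutive blocks of length $2M$. Leaf number $M+1$ of each block is called *moving*. For a tree node $\tau$, let $t(\tau)$ count the moving leaves up to and including the last leaf below $\tau$.

Each level has one *register* shared by its left children and one shared by its right children. The root has its own register. A register consists of a vector $y\in\mathbb R^{d_0}$ and a scalar $o$. At level $\ell$ its scale is $R_\ell=2^{\ell/2}$, except that $R_{\ell_0}=M$. The left register of level $\ell_0$ is the *question register*.

A scaled Gilbert–Varshamov code with $d_0=O(\log(KJ))$ assigns a vector $v_a\ge0$ to every graph vertex, with

$$20\le\|v_a\|\le40,\qquad\|v_a-v_{a'}\|\ge20\quad(a\ne a').$$

For a register of scale $R$, put $r_a=\|y/R-v_a\|$.

**Gates.** Fix a smooth nonincreasing function $\theta$ with $|\theta'|\le2$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\theta_j(r)=\theta(r-j)$. Fix smooth, nonnegative, nonincreasing functions $\phi$ and $\omega$ on $[0,\infty)$, constant near $0$, with

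$$\phi'\le-100\text{ on }[1,3],\qquad\phi=0\text{ on }[4,\infty),$$

$$\omega'\le-100\text{ on }[1,100],\qquad\omega=0\text{ on }[101,\infty).$$

Let $C_0$ bound both functions. Identify $\mathbb Z_4$ with $\{0,1,2,3\}$. Alice reads the mark of vertex $a$ through

$$c_a=\sum_{Y:\ X_a+Y\in\{2,3\}}\theta_1(|o/R-10Y|)\in[0,1].$$

Using the register of $\tau$, and with $a$ ranging over layer $t(\tau)$, define

$$\alpha_\tau=\sum_ac_a\theta_2(r_a),\qquad\beta_{\tau,a}=c_a\theta_1(r_a),$$

$$\phi_\tau=R\sum_ac_a\phi(r_a),\qquad\omega_{\tau,a}=R\,\omega(r_a).$$

**Recursion.** Put $V_0=C_0$ and $V_\ell=2(V_{\ell-1}+C_0R_{\ell-1})+C_0R_\ell$. Since $\sum_\ell R_\ell2^{-\ell}\le5$, we have $V_\ell\le C2^\ell$.

We define $U_{\tau,a}$ for each vertex $a$ whose layer equals the number of moving leaves before $\tau$. For leaves, set

$$U_{\tau,a}=\begin{cases}\omega_{\tau,a}&\text{if }\tau\text{ is not moving},\\ \sum_{x\in\mathcal C}\theta_1(\|w-x\|)\,\omega_{\tau,\mathrm{next}(a,x)}&\text{if }\tau\text{ is moving}.\end{cases}$$

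For any node at level $\ell$, set

$$W_{\tau,a}=(1-\alpha_\tau)U_{\tau,a}+\alpha_\tau V_\ell+\phi_\tau.$$

For an internal node with left child $\tau_0$ and right child $\tau_1$, set

$$U_{\tau,a}=W_{\tau_0,a}+\sum_{a'}\beta_{\tau_0,a'}\Big(W_{\tau_1,a'}+\sum_{a''}\beta_{\tau_1,a''}\,\omega_{\tau,a''}\Big).$$

Finally, let $U=U_{\mathrm{root},a_0}$. Informally, ascent on $U_{\tau,a}$ completes the left child, then the right child, and then copies the result into the register of $\tau$. The gate $\alpha_\tau$ frees the lower registers for reuse.

**Lemma 5.** *We have $0\le U\le CMJ$ and $\|\nabla^2U\|\le C_1$. The gradient of $U$ in the variables of level $\ell$ has norm at most $C_12^{\ell/2}$, where $w$ is assigned to level $0$. The constant $C_1$ does not depend on $\Lambda$.*

**Proof.** The terms of each sum have separated supports, so locally at most one term is present. Induction gives $0\le U_{\tau,a}\le V_\ell$. For an internal node we can write locally

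$$U_{\tau,a}=\kappa_0U_{\tau_0,a}+\kappa_1U_{\tau_1,a'}+E,$$

where $\kappa_0=1-\alpha_{\tau_0}$ and $\kappa_1=\beta_{\tau_0,a'}(1-\alpha_{\tau_1})$. These weights are nonnegative, and $\kappa_0+\kappa_1\le1$ because $\beta_{\tau_0,a'}\le\alpha_{\tau_0}$. The weights and $E$ involve only levels $\ell-1$ and $\ell$.

Differentiate along a unit direction, and let $\sigma_\ell$ be the norm of its components at levels $\ell-1$ and $\ell$. Since $2^{\ell/2}\le R_\ell\le2^\ell$,

$$|\kappa_j'|\le C2^{-\ell/2}\sigma_\ell,\quad|\kappa_j''|\le C2^{-\ell}\sigma_\ell^2,\quad|E'|\le C2^{\ell/2}\sigma_\ell,\quad|E''|\le C\sigma_\ell^2.$$

Let $g_\ell$ and $H_\ell$ be the suprema of $|U_{\tau,a}'|$ and $|U_{\tau,a}''|$ at level $\ell$. Then $g_0\le C\sigma_0$, $H_0\le C\sigma_0^2$, and

$$g_\ell\le g_{\ell-1}+C2^{\ell/2}\sigma_\ell,\qquad H_\ell\le H_{\ell-1}+C2^{-\ell/2}\sigma_\ell g_{\ell-1}+C\sigma_\ell^2.$$

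The first recursion gives the gradient bound. The second gives

$$|U''|\le C\sum_{j\le\ell}2^{-(\ell-j)/2}\sigma_j\sigma_\ell\le C\sum_\ell\sigma_\ell^2\le C.\qquad∎$$

Fix $\Lambda=4(C_1+11)$, and let $\chi(u)=\sqrt{1+u^2}-1$. Using the question register, put $Z^A=\sum_a\theta_5(r_a)z_a^A$, and define $Z^B$ in the same way. The two parties' functions are

$$f_A=\sum_{\text{registers}}\frac{\|y\|^2}{2R}-U+\frac\Lambda2\|w\|^2-\theta_1(\|w\|/M)\langle w,Z^A\rangle,$$

$$f_B=\sum_{\text{registers}}\Lambda R^2\,\chi\Big(\frac oR-\sum_a10Y_a\theta_5(r_a)\Big)-\theta_1(\|w\|/M)\langle w,Z^B\rangle .$$

In these definitions $a$ ranges over all vertices. Each function depends only on its owner's shares. Near the origin all $r_a>19$, so there both functions are independent of the shares.

**Lemma 6.** *There is an absolute constant $C_*\ge1$ with the following properties. The functions $3f_A$ and $3f_B$ are $C_*$-smooth. The function $\Phi=f_A+f_B+h_2$ satisfies $\Phi(0)\le0$ and $\Phi\ge-C_*MJ$. On $\{\Phi\le0\}$, the gradients of $3f_A$ and $3f_B$ have norm at most $C_*(M+\sqrt{MJ})$.*

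**Proof.** The $\chi$-terms act on separate registers. Each has Hessian norm at most $C$ and gradient norm at most $CR$. The terms containing $Z^A$ or $Z^B$ have size $O(M^2)$ and vary at scale $M$. Their Hessians are therefore $O(1)$ and their gradients are $O(M)$. Together with Lemma 5, this proves smoothness.

By (8), for $0\le\vartheta\le1$,

$$h_2(w)+\tfrac\Lambda2\|w\|^2-\vartheta\langle w,z_a\rangle\ge-M.$$

This and $U\le CMJ$ give the lower bound on $\Phi$. Also $\Phi(0)=-U(0)\le0$.

On $\{\Phi\le0\}$ it follows that $\sum\|y\|^2/R\le CMJ$, and that either $\|w\|\le2M$ or $\|w\|^2\le CMJ$. The gradient bound now follows from Lemma 5 and $\sum_\ell R_\ell^2\le C(M^2+MJ)$. ∎

Let $u$ collect all register coordinates. Call $(u,w)$ *critical* if

$$\|\nabla(f_A+f_B)(u,w)+(\xi,\zeta)\|\le\tfrac1{10}$$

for some $\zeta\in\partial h_2(w)$ and some $\xi\le0$ that vanishes on the coordinates where $u$ is positive.

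**Lemma 7.** *At every critical point, the root register satisfies $r_{a_J}\le1$.*

**Proof.** *Step 1: marks are read correctly.* Fix a register, and let $\upsilon$ be the argument of its $\chi$-term. If the component of $\xi$ at $o$ is nonzero, then $o\le0$, so that component and $\chi'(\upsilon)$ are both nonpositive. In all cases,

$$\Lambda R|\chi'(\upsilon)|\le|\partial_oU|+\tfrac1{10}\le(C_1+1)R. \tag{9}$$

Hence $|\upsilon|\le1/2$. If $r_a\le5$, it follows that $c_a$ is locally constant and equals the mark of $a$. If $r_a>5$, every term containing $c_a$ vanishes locally.

Near our point, we may therefore replace each $c_a$ by its mark. In particular $\partial_oU=0$. Then (9) improves to $\Lambda R|\chi'(\upsilon)|\le1/10$, so the $y$-gradient of the $\chi$-term has norm at most $6$.

*Step 2: edges are read correctly.* Write $Z^A+Z^B=\vartheta z_a$ with $\vartheta\in[0,1]$. The two terms containing $Z^A$ and $Z^B$ have total $w$-gradient of norm at most $10M$. Since $\langle\zeta,w\rangle\ge0$, criticality gives $\Lambda\|w\|\le10M+C_1+1$. Thus $\|w\|<M$ and the cutoff is inactive. Strong convexity now gives

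$$\|w-w^*(\vartheta z_a)\|\le(C_1+1)/\Lambda\le1/4.$$

By (8), $|\langle w,z_a\rangle|\le3M/2$. The gradient of these two terms in the question register therefore has norm at most $3$.

After Step 1, only path vertices occur in the recursion. The moving leaf of block $t$ has input $a_{t-1}$. Its contribution is multiplied by $\theta_1(r_{a_{t-1}})$, evaluated in the question register. Either this factor vanishes locally, or $Z^A+Z^B=z_{a_{t-1}}$. In the second case, (C2) shows that the leaf's function is locally $\omega_{\tau,a_t}$.

Write $r_\tau=\|y/R-v_{a_{t(\tau)}}\|$, using the register of $\tau$. We have shown that $U$ coincides locally with $\bar U_{\mathrm{root}}$, where $\bar U_\tau=R\omega(r_\tau)$ for leaves and

$$\bar W_\tau=(1-\theta_2(r_\tau))\bar U_\tau+\theta_2(r_\tau)V_\ell+R\phi(r_\tau),$$

$$\bar U_\tau=\bar W_{\tau_0}+\theta_1(r_{\tau_0})\big(\bar W_{\tau_1}+\theta_1(r_{\tau_1})R\omega(r_\tau)\big).$$

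Regard the $r_\tau$ as independent variables. Since $0\le\bar U_\tau\le V_\ell$, each occurrence of $r_\tau$ contributes a nonpositive amount to $\partial\bar U_{\mathrm{root}}/\partial r_\tau$.

*Step 3: the computation has finished.* Call a tree node $\tau$ *current* if both of the following hold:

- Every ancestor $\sigma$ strictly between $\tau$ and the root has $r_\sigma>3$.
- Whenever $\tau$ or one of its ancestors is a right child, its left sibling has $r\le1$.

The root is current. We prove by induction on the level that every current node has $r_\tau\le1$.

First let $\tau'\ne\tau$ share the register of a current node $\tau$. The two nodes are not siblings. They therefore lie strictly below different children $\sigma_0,\sigma_1$ of their lowest common ancestor. If $\tau$ is below $\sigma_0$, then $\theta_1(r_{\sigma_0})=0$. If $\tau$ is below $\sigma_1$, then $1-\theta_2(r_{\sigma_0})=0$. In both cases $\partial\bar U_{\mathrm{root}}/\partial r_{\tau'}=0$.

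Now suppose $r_\tau>1$. If $\tau$ is not the root, then $\bar W_\tau$ has coefficient $1$ in $\bar U_{\mathrm{root}}$. If moreover $r_\tau\le3$, its $\phi$-term gives

$$-\partial\bar U_{\mathrm{root}}/\partial r_\tau\ge100R. \tag{10}$$

In the remaining cases $\tau$ is the root or $r_\tau>3$, and $\bar U_\tau$ has coefficient $1$. If $\tau$ is internal, then $\tau_0$ is current, so $r_{\tau_0}\le1$ by induction. Then $\tau_1$ is current, so $r_{\tau_1}\le1$. Whether or not $\tau$ is a leaf, $R\omega(r_\tau)$ thus has coefficient $1$. Hence (10) holds whenever $1<r_\tau\le100$.

Let $\nu=(y/R-v_{a_{t(\tau)}})/r_\tau$. The derivative of $\|y\|^2/(2R)$ along $\nu$ is at least $r_\tau-40$. The derivative of $\|y\|^2/(2R)-U$ along $\nu$ is therefore at least $60$ for every $r_\tau>1$. By Steps 1 and 2, the other smooth terms contribute at least $-9$. The contribution of $\xi$ is nonnegative because $v_a\ge0$. This contradicts criticality. ∎

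### B.4 From channels to bit complexity

Rescale so that $L=C_*$ and $\epsilon=1/40$. Then $\Delta=T/(1600C_*)$ and $G=\Gamma/40$. Let $q=\lceil C\log^2(nT)\rceil$. We reserve room for the registers in one of two ways:

- We use $q$ coordinates on which $h$ does not depend.
- For the norm (3), we use the first coordinates of $q$ groups and reserve these groups entirely.

Choose $x^0$, vanishing on the reserved part, and $\zeta^0\in\partial h(x^0)$. In the second case, take $\zeta^0=\lambda e_1$ on each reserved group. Then

$$h(x^0+\cdot)-h(x^0)-\langle\zeta^0,\cdot\rangle=h_1+h_2,$$

where $h_1\ge0$ acts on the reserved part and $h_2\ge0$ acts on the remaining variables $w$.

**Proposition 1.** *There is a constant $c_0>0$ with the following property. If $\|\zeta^0\|\le G/2$ and $h_2$ has a $(K,m)$-channel with $2\le K\le n$ and $2\le m\le c_0\min\{T,\Gamma\}$, then $B^\circ(h)\ge cKT/m$.*

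**Proof.** Let $M\in[m,2m)$ be a power of two. Let $J$ be the largest power of two with $MJ\le2c_0T$. The registers occupy $O(\log T\log(nT))\le q$ coordinates.

Split the nodes between Alice and Bob as evenly as possible, giving node 1 to Bob. Each of Alice's $N_A$ nodes receives

$$f_i(x)=\frac N{N_A}f_A(x-x^0)-\langle\zeta^0,x\rangle,$$

and Bob's nodes receive the analogous function. The multipliers are at most $3$. Up to a constant, $F(x^0+\cdot)=\Phi+h_1$. For small $c_0$, Lemma 6 and $\sqrt T\le\Gamma$ verify Assumption 1. The initial gradients do not depend on the shares.

If $x$ is $\epsilon$-stationary, then $\bar x=P(x-\nabla f(x)/L)$ satisfies

$$\|\bar x-x\|\le1,\qquad\operatorname{dist}(0,\partial F(\bar x))\le2\epsilon=1/20.$$

With unpenalized registers, $\bar x-x^0$ is therefore critical.

On a reserved group, the subgradient of $h_1$ is $\lambda(\nu-e_1)$ with $\|\nu\|\le1$, so its first coordinate is nonpositive. If the register coordinate is positive, then $\|\nu\|=1$ and $\nu_1>0$. Hence

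$$\lambda(1-\nu_1)\le\lambda\sqrt{1-\nu_1^2}.$$

The right side is the norm of the residual on the other coordinates of the group, since $f$ does not depend on them. Replacing these first coordinates of the subgradient by zero changes the residual by at most $1/20$. So the point is critical in this case too.

By Lemma 7, nearest-codeword decoding of the root register of $x$ returns $a_J$. Alice and Bob can simulate the network protocol, and Lemma 4 gives the bound $cKJ\ge c'KT/m$. ∎

Below we use the following consequence of a volume argument: a $j$-dimensional ball of radius $20$ contains $2^j$ points at pairwise distance at least $10$.

### B.5 Proof of the lower bounds in Theorem 1

At least $2q$ coordinates are unpenalized. Reserve $q$ of them, and let $P'$ be the proximal map on the remaining coordinates. Its degrees of freedom are $k_--q\ge k_-/2$. Choose a point $z_0$ where $P'$ is differentiable and

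$$L\|z_0-P'(z_0)\|<G/2,\qquad\operatorname{tr}\nabla P'(z_0)\ge k_-/3.$$

On these coordinates put $x^0=P'(z_0)$ and $\zeta^0=L(z_0-x^0)$.

The matrix $\nabla P'(z_0)$ is symmetric, with eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots\ge0$. Choose $j$ to maximize $j\mu_j$, and call the maximum $\kappa$. At least $q$ eigenvalues equal $1$, so $j\ge\kappa\ge q$. Also

$$k_-/3\le\sum_{i\le n}\min\{1,\kappa/i\}\le\kappa\ln(en/\kappa)\le2\sqrt{n\kappa}.$$

The outer inequality gives $\kappa\ge k_-^2/(36n)$. Substituting this into the logarithm yields $\kappa\ge ck_-/\log(en/k_-)$. For polyhedral $h$, (7) shows that all eigenvalues are $0$ or $1$, so $\kappa\ge k_-/3$.

Put $K=\lfloor j/2\rfloor$. Choose a code $\mathcal C$ of size $4^K$ in the ball of radius $20$ in the span of the top $j$ eigenvectors. Each $x\in\mathcal C$ equals $\nabla P'(z_0)v$ for some $v$ with $\|v\|\le20/\mu_j\le20n$. Let $x'=P'(z_0+v)-P'(z_0)$.

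Our unit of length is proportional to the original $\epsilon/L$. Differentiability at $z_0$ therefore gives $\|x'-x\|\le1/2$ for $\epsilon\le\epsilon_0$. Only finitely many values $q\le n$ can occur, so $\epsilon_0$ can be chosen independently of $T$.

We have $L(v-x')\in\partial h_2(x')$. Thus $z^B=\Lambda x'+L(v-x')$ satisfies $w^*(z^B)=x'$. This defines a one-way channel with $m=C/\mu_j\le Cn$. The hypotheses on $T$ and $\epsilon$ ensure that $m\le c_0\min\{T,\Gamma\}$. Proposition 1 gives

$$B^\circ(h)\ge cj\mu_jT=c\kappa T.\qquad∎$$

### B.6 Proof of the lower bound in Theorem 2

Note that $\lambda\sqrt s\le\sqrt2G$. We reserve $q\le s'=\lfloor s/16\rfloor$ groups and construct one channel for each term of (4).

*First term.* On $s'$ further groups, set $x^0=40(1+\lambda)e_1$ and $\zeta^0=\lambda e_1$. On the other unreserved groups, set both to zero. Then $\|\zeta^0\|\le\lambda\sqrt{s/8}\le G/2$.

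Put $K=\lfloor s'b/2\rfloor$, and place the code in the ball of radius $20$ on those $s'$ groups. At each codeword $x$, the function $h_2$ has a subgradient $\zeta$ of norm at most $1$. Taking $z^B=\Lambda x+\zeta$ gives a one-way channel with $m=O(1)$. Hence $B^\circ(h)\ge csbT$.

*Second term.* Take $x^0=0$, with $\zeta^0$ supported on the reserved groups. Let $s''=\lceil c_1s\rceil$ for a small constant $c_1$. The constant-weight Gilbert–Varshamov bound provides $4^K$ sets of $s''$ unreserved groups, with pairwise symmetric differences at least $s''/2$ and $K\ge cs\log(ep/s)$.

For such a set $I$, let $\mathbf 1_I$ be the indicator of the first coordinates of its groups. Use the codeword $x=20\cdot\mathbf 1_I/\sqrt{s''}$ and the vector $z^B=\Lambda x+\lambda\mathbf 1_I$. Then $w^*(z^B)=x$ and $\|z^B\|\le20\Lambda+2\sqrt{c_1}\,G$.

For small $c_1$ and large $T$, this is a one-way channel with $m=c_0\Gamma\le c_0T$. Hence $B^\circ(h)\ge cs\log(ep/s)\,T/\Gamma$. The larger of the two bounds is at least half their sum. ∎

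### B.7 Proof of Theorem 3

Leave $q$ coordinates unpenalized, and take $x^0=\zeta^0=0$. For a finite symmetric set $\mathcal D$ of vectors of norm $10$, put $\gamma=\ln(40|\mathcal D|)$. Let $h_2$ be the convex conjugate of

$$\varphi(\zeta)=\frac1\gamma\ln\Big(\frac1{|\mathcal D|}\sum_{x\in\mathcal D}e^{\gamma\langle x,\zeta\rangle}\Big).$$

Then $h_2(0)=0=\min h_2$. The Jacobian of $\mathrm{prox}_{h_2/L}$ has the form $(I+L\nabla^2\varphi)^{-1}L\nabla^2\varphi$. Since $\nabla^2\varphi$ is $\gamma$ times a covariance matrix on $\mathcal D$, the trace of this Jacobian is at most $100L\gamma$. The resulting regularizer therefore belongs to $\mathcal H$ whenever $|\mathcal D|\le(nT)^{O(1)}$.

Moreover, $w^*(z)=\nabla\varphi(z-\Lambda w^*(z))$ is a weighted average of the points of $\mathcal D$. Suppose that some $x\in\mathcal D$ satisfies

$$\langle z,x-x'\rangle\ge200\Lambda+1\qquad\text{for all }x'\in\mathcal D\setminus\{x\}. \tag{11}$$

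Since $\Lambda\langle w^*(z),x-x'\rangle\le200\Lambda$, the points other than $x$ have total weight at most $|\mathcal D|e^{-\gamma}=1/40$. Hence $\|w^*(z)-x\|\le1/2$.

*(a)* Put $K=\lfloor(n-q)/4\rfloor$, and leave the at most three surplus coordinates unpenalized. Index the others by $[K]\times\mathbb Z_4$. Take $\mathcal C=\{10e_{i,X}\}$ and $\mathcal D=\pm\mathcal C$. For a vertex whose outgoing edges have shares $(X_i,Y_i)$, set

$$z^A=21\Lambda\sum_ie_{i,X_i},\qquad z^B=21\Lambda\sum_i\ \sum_{X:\,X+Y_i\in\{2,3\}}e_{i,X}.$$

Let $\mathrm{next}(a,10e_{i,X})$ be the head of edge $i$. If only edge $i$ is marked, coordinate $(i,X_i)$ of $z^A+z^B$ equals $42\Lambda$, and all other coordinates lie in $[0,21\Lambda]$. So (11) holds.

This is a channel with $m=O(\sqrt n)\le c_0\sqrt T$. Proposition 1 gives $B^\circ(h)\ge c\sqrt n\,T$.

*(b)* Random sign vectors provide a set $\mathcal C\subset\mathbb R^{n-q}$ of $4^K$ vectors of norm $10$, with $K\ge cn$ and $|\langle x,x'\rangle|\le50$ for $x\ne x'$. For each nonfinal vertex $a$, let $x_a\in\mathcal C$ name Bob's edge shares. Take $\mathcal D=\{\pm x_a\}_a$ and $z_a^B=5\Lambda x_a$.

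Then $|\mathcal D|\le(nT)^{O(1)}$ and (11) holds, so we have a one-way channel with $m=O(1)$. The regularizer depends only on Bob's shares, and Bob simulates node 1. The proof of Proposition 1 therefore applies unchanged and gives $\Omega(nT)$ bits. ∎
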